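\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\OPT}{OPT}
\title{Tight Bounds for Differentially Private Cut Release\\ with Several Curators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Liu and Meng showed that, for inverse-polynomial parameters, a trusted curator can privately release all cuts of an $n$-vertex weighted graph with relative error $\gamma$ and additive error $O(n\log n/(\eps\gamma))$. We determine how far this extends when the graph is a sum of $k\ge2$ parts whose curators exchange a few rounds of public messages under $(\eps,\delta)$-edge differential privacy. Let $\eps\le1$, $\delta\le\eps/n$ and $\gamma\le1/4$. For an absolute constant $c>0$, every protocol with at most $c\log n/\log(k/\gamma)$ rounds has additive error $\Omega(kn\log n/(\eps\gamma))$. Adding up $k$ independent releases is therefore optimal when $\delta$ is inverse polynomial. The same lower bound holds for finding just one $(1+\gamma)$-approximate minimum bisection or, for $\gamma\le1/20$, one $(1-\gamma)$-approximate maximum cut, although a single curator solves these problems with error $O(n/\eps)$. For one round and $n\gamma^2\le k\le n$, the optimal error is $\Theta(\sqrt k\,n^{3/2}/\eps)$, so relative error no longer helps. The proof turns a bound on the cycles formed by a secret matching and a privately guessed one into a bound on the information gained in each round.
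\end{abstract}

\section{Introduction}\label{sec:intro}

The edges of a sensitive graph often belong to several organizations. Each bank sees part of a payment network, and each carrier sees part of a call graph. They can describe the whole graph under differential privacy~\cite{DMNS06} in a simple way: each publishes a private synthetic graph for its own part, and the results are added. We call this \emph{merging}. Merging $k$ graphs preserves the relative error of every cut but multiplies the additive error bound by $k$. We ask whether a better design, or a few rounds of discussion, can make these errors cancel.

In our model, curator $i\in[k]$ holds nonnegative edge weights $w_i$ on a public set $V$ of $n$ vertices, and the graph of interest is $w=\sum_iw_i$. An \emph{$r$-round protocol} starts with a public random string. In each round, all curators simultaneously post messages, which may depend on their own inputs, their private coins and everything posted earlier. The output is a function of the transcript. The protocol is \emph{$(\eps,\delta)$-private} if the transcript is $(\eps,\delta)$-differentially private with respect to changing one $w_i$ by at most $1$ in $\ell_1$ norm. Message length and running time are unrestricted. This is the information-theoretic multiparty model of~\cite{BNO08,MMP10}, which has no private channels or cryptographic assumptions.

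Write $w(S)$ for the weight of the cut $(S,V\setminus S)$. We study three problems with relative error $\gamma$ and additive error $B$. Each must be solved on every input with probability at least $3/4$.
\begin{itemize}
\item \emph{Cut release:} output nonnegative weights $\widehat w$ with $|\widehat w(S)-w(S)|\le\gamma w(S)+B$ for all $S\subseteq V$.
\item \emph{Minimum bisection:} output $S$ with $|S|=\lfloor n/2\rfloor$ and $w(S)\le(1+\gamma)\OPT+B$.
\item \emph{Maximum cut:} output $S$ with $w(S)\ge(1-\gamma)\OPT-B$.
\end{itemize}

The case $k=1$ is well understood (Table~\ref{tab:bounds}). For $\gamma=0$, cut release has error $n^{3/2}/\eps$ up to logarithmic factors~\cite{GRU12,EKKL20,LUZ24}. For constant $\gamma$ and $\eps$, polynomial-time algorithms reached error $n^{5/4+o(1)}$~\cite{ACD25}, then $n^{13/12+o(1)}$ on unweighted inputs~\cite{FLP26}, and then $O(n\log^7n)$~\cite{EKK26}. Liu and Meng~\cite{LM26} proved that the optimum is $\Theta(n\log n/(\eps\gamma))$ for $n^{-1/2+\kappa}\le\gamma\le1/4$, $\eps\le1$ and inverse-polynomial $\delta\le\eps/n^2$. Finding one cut is easier: the exponential mechanism~\cite{MT07} solves both optimization problems with $\gamma=0$ and $B=O(n/\eps)$.

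We show that few rounds cannot improve on merging by more than a constant factor. Moreover, as soon as there are two curators, finding one good cut in few rounds is as hard as releasing all of them.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Cut release & One good cut & Source\\
\midrule
$k=1$, $\gamma\ge n^{-1/2+\kappa}$ & $\Theta\bigl(\frac{n\log n}{\eps\gamma}\bigr)$ & $O(n/\eps)$ & \cite{LM26,MT07}\\[4pt]
$k\ge2$, $r\le c_0\log n$, $(k/\gamma^2)^r\le n^{1-\kappa}$ & $\Theta\bigl(\frac{kn\log n}{\eps\gamma}\bigr)$ & $\Theta\bigl(\frac{kn\log n}{\eps\gamma}\bigr)$ & Theorems~\ref{thm:release}, \ref{thm:single}\\[4pt]
$r=1$, $\max\{2,n\gamma^2\}\le k\le n$ & $\Theta(\sqrt k\,n^{3/2}/\eps)$ & $\Theta(\sqrt k\,n^{3/2}/\eps)$ & Theorem~\ref{thm:one}\\
\bottomrule
\end{tabular}
\caption{Optimal additive error with $k$ curators and $r$ rounds, ignoring running time. Here $\kappa>0$ is fixed, $\gamma\le1/20$, $\eps\le1$, and $\delta\le\eps/n^2$ is inverse polynomial.}
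\label{tab:bounds}
\end{table}

\subsection{Our results}

In the three theorems below, $c_0>0$ is an absolute constant, $\kappa\in(0,1)$ is fixed, $n$ is sufficiently large, and
\[
 k\ge2,\qquad 1\le r\le c_0\log n,\qquad 0<\eps\le1,\qquad 0\le\delta\le\eps/n.
\]

\begin{theorem}[Merging is optimal]\label{thm:release}
Let $0<\gamma\le1/4$ and $(k/\gamma^2)^r\le n^{1-\kappa}$. Every $(\eps,\delta)$-private $r$-round protocol for cut release has
\begin{equation}\label{eq:main}
 B=\Omega_\kappa\Bigl(\frac{kn\log n}{\eps\gamma}\Bigr).
\end{equation}
If $\delta\ge n^{-O(1)}$, a one-round protocol attains this bound up to a constant factor, in polynomial time on rational inputs.
\end{theorem}

For constant $\gamma$, beating merging thus takes $\Omega(\log n/\log k)$ rounds. Asking for less does not help either.

\begin{theorem}[A single cut]\label{thm:single}
Under the hypotheses of Theorem~\ref{thm:release}, the lower bound~\eqref{eq:main} also holds for minimum bisection and, if $\gamma\le1/20$, for maximum cut. If $k^r\le n^{1-\kappa}$, minimum bisection requires $B=\Omega_\kappa(kn\log n/\eps)$ for every finite $\gamma$, however large. If $\delta\ge n^{-O(1)}$, one-round protocols with unrestricted running time attain these bounds up to constant factors.
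\end{theorem}

For one round, the condition on $k/\gamma^2$ is essentially the right one. Once this quantity reaches $n$, independent noise on every pair is optimal.

\begin{theorem}[One round]\label{thm:one}
Let $0\le\gamma\le1/4$ and $n\gamma^2\le k\le n$. The optimal additive error of $(\eps,\delta)$-private one-round protocols is $\Theta(\sqrt k\,n^{3/2}/\eps)$ for cut release, for minimum bisection and, if $\gamma\le1/20$, for maximum cut.
\end{theorem}

All these lower bounds are cases of the general bound~\eqref{eq:general}, which also covers larger $\delta$. For example, it shows that two curators who seek a maximum cut with $\gamma=0$ in $r\le c_0\log n$ rounds incur error $\Omega(n^{1+1/(2r)}/\eps)$. We do not determine the optimal error of interactive protocols when $(k/\gamma^2)^r$ exceeds $n$.

\subsection{Technical overview}

A trusted curator could release the summed graph with error $O(n\log n/(\eps\gamma))$, so privacy of the output alone cannot give~\eqref{eq:main}. We plant a cut that is apparent in the sum but invisible in each part, and bound how fast private messages can reveal it.

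\paragraph{A cut that no curator knows.}
Give hidden signs to a set of left and a set of right indices. Each curator receives $q$ random matchings, whose edges record the product of the signs at their ends. The right signs $x$ are common to all matchings. The left signs are fresh for each of the $q$ matchings but shared among the curators. One input is therefore independent of $x$. We then identify the left sides in groups of $d\approx\gamma^{-2}$ and give every edge weight $W$. In the sum, a left vertex has a bias of order $kW\sqrt d$ toward one side of the cut defined by $x$. Cuts unrelated to $x$ achieve only order $W\sqrt{kd}$. A protocol with error well below $knW\sqrt d$ must consequently reveal $\Omega(n)$ bits about $x$.

\paragraph{Cycles in place of edges.}
We measure a curator's messages by a likelihood ratio. Its moments are governed by the probability that $x$ gives the same left signs through the true matching and through a matching guessed from the transcript. Each cycle in the union of these two matchings at most doubles this probability. At most one choice of the next endpoint closes a cycle, and privacy keeps that choice unlikely. Hence the cycles contribute only $e^{O(\eps W)}$ to the information, and we can afford $W=\Theta(\eps^{-1}\log n)$.

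\paragraph{Rounds.}
In later rounds, a curator can combine its input with what the others have revealed. We show that this multiplies the information by at most $kq$ per round. The term $e^{O(\eps W)}$ enters the recursion additively, so the full factor $\log n$ survives many rounds.

\subsection{Comparison with Liu and Meng and other work}

From~\cite{LM26} we take the choice $W\approx\eps^{-1}\log n$ and the balance between a discrepancy $\sqrt d$ and a relative allowance $\gamma d$. Their proof shows that a private guess shares few edges with the input. A shared edge is a cycle of length two, and Lemma~\ref{lem:cycles} gives a related bound for cycles of all lengths. Their reconstruction uses the values of all cuts. No one-curator argument can give Theorem~\ref{thm:single}, which is false for $k=1$.

Several other ideas are borrowed. McGregor et al.~\cite{MMP10} observed that an input stays unpredictable given a private transcript and combined this with randomness extraction. Signed matchings consistent with a hidden cut come from the hidden matching problem~\cite{GKK07} and from streaming lower bounds for maximum cut~\cite{KKS15,KK19}; those arguments restrict message length, whereas ours does not. Our collision calculation follows the leftover hash lemma, and reusing $x$ across matchings follows the hashing of block sources~\cite{CV08}. Splitting a transcript's likelihood among the parties is standard in distributed estimation~\cite{BGM16}, and geometric growth of information about a planted vector appears in query lower bounds for principal components~\cite{SER18}.

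Distributed graph privacy has mostly been studied in the local model, where each party sees one neighborhood; see~\cite{ELRS23,CP26} for the role of interaction in subgraph counting there. Our curators may each hold an arbitrary graph on all of $V$. We know of no earlier lower bound for these cut problems that grows with $k$.

\paragraph{Organization.}
After the preliminaries in Section~\ref{sec:prelim}, we build the hard inputs in Section~\ref{sec:hard} and prove the lower bounds in Section~\ref{sec:analysis}. Section~\ref{sec:upper} supplies the matching protocols.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the natural logarithm and make no attempt to optimize constants.

\paragraph{Protocols.}
Let $\Pi_t$ be the transcript after $t$ rounds, with $\Pi_0$ the public random string, and let $Y_{i,t}$ be the message of curator $i$ in round $t$. Since private coins are independent, for any inputs $G_1,\ldots,G_k$ we have
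\begin{equation}\label{eq:product}
 \Pr[\Pi_t=\pi\mid G_1,\ldots,G_k]=p(\pi)\prod_{i=1}^kf_{i,t}(\pi,G_i).
\end{equation}
Here $p(\pi)$ is the probability of the public string, and $f_{i,t}(\pi,G)$ is the probability that curator $i$, given input $G$ and the other messages of $\pi$, posts its own messages of $\pi$. This factor depends on $\Pi_t$ only through $(\Pi_{t-1},Y_{i,t})$, and $f_{i,0}=1$. We use discrete notation. For real-valued messages, read probabilities as densities; these exist because our proof uses finitely many inputs.

\paragraph{Differential privacy.}
Privacy means that $P(A)\le e^\eps P'(A)+\delta$ for every event $A$, whenever $P$ and $P'$ are the transcript laws on adjacent inputs. If the input of one curator changes by at most an integer $\ell$ in $\ell_1$ norm, iterating this inequality gives
\begin{equation}\label{eq:group}
 P(A)\le e^{\eps\ell}P'(A)+e^{\eps\ell}\delta/\eps.
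\end{equation}

\paragraph{Mutual information.}
We use two consequences of the nonnegativity of relative entropy. For any conditional distribution $Q$, any function $h\ge0$, and an independent copy $X'$ of $X$,
\begin{align}
 I(X;Y\mid Z)&\le\E\log\frac{\Pr[Y\mid X,Z]}{Q(Y\mid Z)},\label{eq:reference}\\
 \E\log h(X,Z)&\le I(X;Z)+\E\log\E_{X'}h(X',Z).\label{eq:dv}
\end{align}
If a set $\mathcal E$ satisfies $\Pr[(X',z)\in\mathcal E]\le p$ for every $z$, then~\eqref{eq:dv} with $h=1+\mathbf 1_{\mathcal E}/p$ gives
\begin{equation}\label{eq:fano}
 I(X;Z)\ge\Pr[(X,Z)\in\mathcal E]\log(1/p)-\log2.
\end{equation}

\section{The hard distribution}\label{sec:hard}

Fix integers $k\ge2$ and $W\ge1$ and an odd integer $1\le d\le n$. Set
\[
 D\coloneqq10^6,\qquad m\coloneqq\Bigl\lfloor\frac n{2D+4}\Bigr\rfloor,\qquad q\coloneqq Dd,\qquad T\coloneqq kqm.
\]
For large $n$ we have $n\le3Dm$.

\subsection{Signed matchings}

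A \emph{signed matching} is a pair $M=(\phi,s)$ of an injection $\phi:[m]\to[2m]$ and signs $s\in\{\pm1\}^m$. It maps $x\in\{\pm1\}^{2m}$ to
\[
 Mx\coloneqq(s_ax_{\phi(a)})_{a\in[m]}\in\{\pm1\}^m.
\]
The hidden parameter is $\theta=(x,y_1,\ldots,y_q)$, where $x\in\{\pm1\}^{2m}$ and $y_j\in\{\pm1\}^m$ are independent and uniform. Let $\mathcal C_\theta$ be the set of tuples $(M_1,\ldots,M_q)$ of signed matchings with $M_jx=y_j$ for all $j$. Given $\theta$, the curators receive independent uniform elements $G_i=(M_{i1},\ldots,M_{iq})$ of $\mathcal C_\theta$.

Equivalently, the injections $\phi_{ij}$ are uniform and independent of each other and of $\theta$, and sign $a$ of $M_{ij}$ is $y_j(a)x_{\phi_{ij}(a)}$. Thus $\mathcal C_\theta$ contains a $2^{-qm}$ fraction of all tuples. For fixed $x$, the uniform vectors $y_j$ make $G_i$ uniform over all tuples, so each $G_i$ by itself is independent of $x$.

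\subsection{The graphs}

The left indices are the pairs $v\in[D]\times[m]$, and the right indices are $u\in[2m]$. Position $a$ of $M_{ij}=(\phi,s)$ defines the \emph{signed edge} $(v,u,s_a)$ with $v=(\lceil j/d\rceil,a)$ and $u=\phi(a)$. There are $T$ signed edges, counted with multiplicity. Each left index has $kd$ of them, all from different matchings.

Every index $v$ or $u$ is represented by two twin vertices, $(v,\pm1)$ or $(u,\pm1)$. Fewer than $2D+4$ vertices remain, and they are isolated. For each of its signed edges $(v,u,s)$, a curator adds weight $W$ to the two pairs $\{(v,b),(u,bs)\}$, $b=\pm1$. For maximum cut only, it also adds weight $W$ to $\{(v,1),(v,-1)\}$; these extra weights do not depend on the matchings. This defines $w_i$ from any tuple $G_i$.

Fix $\theta$ and change one injection in at most two positions, recomputing the signs. At most two signed edges are replaced, so one $w_i$ moves by at most $8W$. By~\eqref{eq:group}, the two transcript laws satisfy
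\begin{equation}\label{eq:close}
 P(A)\le KP'(A)+\eta,\qquad\text{where }K\coloneqq e^{8\eps W}\text{ and }\eta\coloneqq K\delta/\eps.
\end{equation}
We put $R\coloneqq2K+2m\eta$.

\section{Analysis}\label{sec:analysis}

Sections~\ref{sec:cycles} and~\ref{sec:rounds} bound the information about $\theta$ in a private transcript. Section~\ref{sec:decode} shows that an accurate protocol reveals a lot about $x$, and Section~\ref{sec:proof} compares the two bounds.

\subsection{Cycles with a private guess}\label{sec:cycles}

For injections $\phi,\phi':[m]\to[2m]$, consider the directed graph on $[2m]$ with arcs $\phi'(a)\to\phi(a)$, $a\in[m]$. All in-degrees and out-degrees are at most one, so it consists of disjoint paths and cycles. Let $\cyc(\phi,\phi')$ be the number of cycles, including loops.

For signed matchings $M=(\phi,s)$ and $M'=(\phi',s')$, the condition $Mx=M'x$ prescribes the product of $x$ at the two ends of every arc. As a linear system over $\mathbb F_2$, it has rank $m-\cyc(\phi,\phi')$. For uniform $x'$, therefore,
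\begin{equation}\label{eq:collision}
 2^m\Pr_{x'}[Mx'=M'x']\le2^{\cyc(\phi,\phi')}.
\end{equation}

\begin{lemma}[Few cycles]\label{lem:cycles}
Let $\phi$ be a uniform injection. Let $Z$ be a random variable whose conditional laws given $\phi$ satisfy~\eqref{eq:close} for any two injections that differ in at most two positions. For every distribution $\nu_Z$ on injections determined by $Z$,
\[
 \E\log\E_{\phi'\sim\nu_Z}2^{\cyc(\phi,\phi')}\le R.
\]
\end{lemma}

\begin{proof}
Reveal $\phi(1),\ldots,\phi(m)$ in order, and let $p_a(u)=\Pr[\phi(a)=u\mid Z,\phi(1),\ldots,\phi(a-1)]$. Call step $a$ \emph{exposed} if $p_a(\phi(a))>2K/m$, and let $X$ be the number of exposed steps.

We first show that $\E X\le2m\eta$. Fix the first $a-1$ values and let $U$ be the set of unused values, so $|U|>m$. For $u\in U$, let $P_u$ be the law of $Z$ given also $\phi(a)=u$, and let $\overline P$ be the average of these laws. Composing with the transposition of $u$ and $u'$ maps the completions with $\phi(a)=u$ bijectively to those with $\phi(a)=u'$, and it changes at most two positions. Averaging~\eqref{eq:close} gives $P_u(A)\le K\overline P(A)+\eta$ for every $A$. The set $A_u=\{z:P_u(z)>2K\overline P(z)\}$ thus satisfies $P_u(A_u)\le P_u(A_u)/2+\eta$, so $P_u(A_u)\le2\eta$. Since $p_a(u)=P_u(Z)/(|U|\overline P(Z))$, exposure implies $Z\in A_{\phi(a)}$. Each step is therefore exposed with probability at most $2\eta$.

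Now fix $Z$ and $\phi'$. Just before step $a$, the vertex $\phi'(a)$ has no outgoing arc, so it ends a maximal directed path, possibly of length zero. The new arc closes a cycle exactly when $\phi(a)$ is the start of that path. Given the past, the step closes a cycle without being exposed with probability at most $2K/m$. The number $C(\phi')$ of such steps satisfies
\[
 \E[2^{C(\phi')}\mid Z]\le(1+2K/m)^m\le e^{2K}.
\]
Finally, $\cyc(\phi,\phi')\le X+C(\phi')$, and $X$ does not depend on $\phi'$. Jensen's inequality gives
\[
 \E\log\E_{\phi'}2^{\cyc(\phi,\phi')}\le\E X+\log\E\,\E_{\phi'}2^{C(\phi')}\le2m\eta+2K.\qedhere
\]
\end{proof}

\subsection{Information after $r$ rounds}\label{sec:rounds}

Run a private protocol on the hard distribution. Let $\nu_{i,t}$ be the distribution on \emph{all} tuples $G$ that is proportional to $f_{i,t}(\Pi_t,G)$, and define
\[
 L_{i,t}\coloneqq2^{qm}\nu_{i,t}(\mathcal C_\theta),\qquad J_{i,t}\coloneqq\E\log L_{i,t}.
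\]
Thus $L_{i,t}$ is the average of $f_{i,t}(\Pi_t,\cdot)$ over $\mathcal C_\theta$ divided by its average over all tuples, and $J_{i,0}=0$.

Let $Q$ be the transcript law when the inputs are independent uniform tuples. By~\eqref{eq:product},
\[
 \frac{\Pr[\Pi_t\mid\theta]}{Q(\Pi_t)}=\prod_iL_{i,t},\qquad
 \frac{\Pr[\Pi_t\mid\theta,G_i]}{Q(\Pi_t\mid G_i)}=\prod_{i'\ne i}L_{i',t}.
\]
Applying~\eqref{eq:reference}, we obtain
\begin{equation}\label{eq:split}
 I(\theta;\Pi_t)\le\sum_iJ_{i,t},\qquad I(\theta;\Pi_t\mid G_i)\le\sum_{i'\ne i}J_{i',t}.
\end{equation}

\begin{lemma}[One curator in one round]\label{lem:step}
For every $i\in[k]$ and $1\le t\le r$,
\[
 J_{i,t}\le q\Bigl(R+\sum_{i'\ne i}J_{i',t-1}\Bigr).
\]
\end{lemma}

The proof first separates the $q$ matchings. For each one, it replaces $x$ by a uniform vector and pays for the information that the curator already has about $x$.

\begin{proof}
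Write $\Lambda=(\Pi_{t-1},Y_{i,t})$, $\nu=\nu_{i,t}$ and $G_i=(M_1,\ldots,M_q)$. The distribution $\nu$ is determined by $\Lambda$, and $\nu(G_i)>0$ almost surely. Let $\nu_j$ be the conditional law under $\nu$ of the $j$th matching, given that the earlier ones equal $M_1,\ldots,M_{j-1}$. Put
\[
 \lambda_j\coloneqq2^m\Pr_{M'\sim\nu_j}[M'x=y_j].
\]
By~\eqref{eq:product}, the law of $G_i$ given $(\theta,\Lambda)$ is $\nu$ conditioned on $\mathcal C_\theta$. Hence
\[
 \E\Bigl[\frac{L_{i,t}}{\prod_j\lambda_j}\Bigm|\theta,\Lambda\Bigr]
 =\sum_{(M_1,\ldots,M_q)}\ \prod_{j=1}^q\frac{\nu_j(M_j)}{\Pr_{M'\sim\nu_j}[M'x=y_j]}\le1,
\]
where the sum runs over the tuples of $\mathcal C_\theta$ in the support of $\nu$. For the inequality, sum over $M_q$, then over $M_{q-1}$, and so on; each factor is a conditional probability. Jensen's inequality now gives
\begin{equation}\label{eq:blocks}
 J_{i,t}\le\sum_{j=1}^q\E\log\lambda_j.
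\end{equation}

Fix $j$. Since $y_j=M_jx$, we have $\lambda_j=h(x)$ for the function
\[
 h(x')\coloneqq2^m\Pr_{M'\sim\nu_j}[M'x'=M_jx'],
\]
which is determined by $(G_i,\Lambda)$. By~\eqref{eq:dv} and~\eqref{eq:collision},
\begin{equation}\label{eq:twoterms}
 \E\log\lambda_j\le I(x;G_i,\Lambda)+\E\log\E_{(\phi',s')\sim\nu_j}2^{\cyc(\phi_{ij},\phi')}.
\end{equation}
To bound the second term, condition on $\theta$ and on every injection except $\phi_{ij}$. Then $\phi_{ij}$ is still uniform, $\nu_j$ is a function of the transcript, and~\eqref{eq:close} holds. Lemma~\ref{lem:cycles} bounds this term by $R$.

For the first term, recall that $G_i$ is independent of $x$. By~\eqref{eq:product}, $Y_{i,t}$ is independent of $x$ given $(G_i,\Pi_{t-1})$. Together with~\eqref{eq:split}, this yields
\[
 I(x;G_i,\Lambda)=I(x;\Pi_{t-1}\mid G_i)\le\sum_{i'\ne i}J_{i',t-1}.
\]
Substituting both bounds in~\eqref{eq:twoterms} and then in~\eqref{eq:blocks} finishes the proof.
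\end{proof}

\begin{proposition}[Information in the transcript]\label{prop:info}
Every $(\eps,\delta)$-private $r$-round protocol satisfies $I(\theta;\Pi_r)\le R(kq)^r$.
\end{proposition}

\begin{proof}
Let $b_t=qR(kq)^{t-1}$, so $b_t\ge R$. Lemma~\ref{lem:step} gives $J_{i,1}\le b_1$ and, inductively, $J_{i,t}\le q(R+(k-1)b_{t-1})\le kqb_{t-1}=b_t$. Now use~\eqref{eq:split}.
\end{proof}

\subsection{Good cuts reveal the hidden signs}\label{sec:decode}

Describe a cut $S$ by labels in $\{\pm1\}$. Write the label of $(v,b)$ as $\alpha'_v+b\alpha_v$ and the label of $(u,b)$ as $\zeta'_u+b\zeta_u$. In each pair of coefficients, one is zero and the other is $\pm1$. The two pairs representing a signed edge $(v,u,s)$ contribute
\begin{equation}\label{eq:edge}
 W(1-\alpha'_v\zeta'_u-s\alpha_v\zeta_u)
\end{equation}
to the cut. Let $\overline{\alpha'}$ and $\overline{\zeta'}$ denote coordinate averages. For a labeling $z=(\zeta,\zeta')$ of the right vertices, define
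\[
 A_v\coloneqq\sum_{(v,u,s)}s\zeta_u,\qquad
 A'_v\coloneqq\sum_{(v,u,s)}(\zeta'_u-\overline{\zeta'}),\qquad
 F(z)\coloneqq\frac1T\sum_v\max\{|A_v|,|A'_v|\},
\]
where the first two sums run over the $kd$ signed edges at $v$. The overlap of $z$ with $x$ is $\rho(z)\coloneqq\ip x\zeta/(2m)$.

The \emph{planted labeling} is $(x,0)$. For it and $v=(g,a)$, we have $A'_v=0$ and $A_v=k\sum_{j:\lceil j/d\rceil=g}y_j(a)$. Its value $\mu\coloneqq F(x,0)$ lies in $[0,1]$ and equals $1$ when $d=1$.

\begin{lemma}[Values of labelings]\label{lem:values}
With probability at least $1-2e^{-m}$, we have $\sqrt d\,\mu\ge0.78$ and
\[
 \sqrt d\,F(z)\le\sqrt{1/2+\rho(z)^2}+0.01\qquad\text{for every right labeling }z.
\]
\end{lemma}

\begin{proof}
Condition on $x$, fix $z$, and let $\sigma$ be the fraction of nonzero coordinates of $\zeta$. The right ends of the signed edges at $v=(g,a)$ are independent and uniform, and
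\[
 A_v=\sum_{j:\lceil j/d\rceil=g}y_j(a)\sum_{i=1}^kx_{\phi_{ij}(a)}\zeta_{\phi_{ij}(a)}.
\]
Hence $\E A_v^2=d(k\sigma+k(k-1)\rho(z)^2)$ and $\E(A'_v)^2\le kd(1-\sigma)$. By Cauchy--Schwarz and $k\ge2$,
\[
 \sqrt d\,\E F(z)\le\frac{\sqrt{kd+k^2d\rho(z)^2}}{k\sqrt d}\le\sqrt{1/2+\rho(z)^2}.
\]
For odd $d$, a sum of $d$ fair signs has expected absolute value $d\binom{d-1}{(d-1)/2}2^{1-d}$. This is at least $\sqrt{2d/\pi}$ by Wallis's inequality, so $\sqrt d\,\E\mu\ge0.79$.

For concentration, reveal the $qm$ bits $y_j(a)$ and then the $T$ values of the injections. Flipping a bit changes $F(z)$ by at most $2k/T$. Two choices for the next value of an injection can be coupled by a transposition, as in Lemma~\ref{lem:cycles}, which changes $F(z)$ by at most $4/T$. The squares of these bounds on the martingale increments sum to $4/(qm)+16/T\le12/(qm)$. By Azuma's inequality,
\[
 \Pr\bigl[\sqrt d\,|F(z)-\E F(z)|>0.01\bigr]\le2\exp(-10^{-4}Dm/24)\le2e^{-4m}.
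\]
A union bound over the $16^m\le e^{3m}$ right labelings, including the planted one, proves the lemma.
\end{proof}

\begin{lemma}[Accuracy forces information]\label{lem:decode}
Let $n$ be sufficiently large, and suppose that $d=1$ or $\gamma\sqrt d\le1/300$. If a protocol solves minimum bisection, or maximum cut with $\gamma\le1/20$, with additive error $B\le WT/(100\sqrt d)$, then $I(x;\Pi_r)\ge m/100$.
\end{lemma}

\begin{proof}
With probability at least $1/2$, the protocol succeeds and the conclusions of Lemma~\ref{lem:values} hold. Work on this event. Let $S$ be the output and $z=(\zeta,\zeta')$ its right labeling.

Consider first minimum bisection. Summing~\eqref{eq:edge} shows that every cut has weight
\[
 WT(1-\overline{\alpha'}\,\overline{\zeta'})-W\sum_v(\alpha_vA_v+\alpha'_vA'_v).
\]
Take the planted labeling and choose $\alpha_v\in\{\pm1\}$ with $\alpha_vA_v=|A_v|$. This cut separates all twins, so it extends over the isolated vertices to a bisection. Thus $\OPT\le WT(1-\mu)$.

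Since the output is a bisection, $|2Dm\overline{\alpha'}+4m\overline{\zeta'}|\le2D+4$. It follows that
\[
 \overline{\alpha'}\,\overline{\zeta'}\le\bigl(\overline{\alpha'}+2\overline{\zeta'}/D\bigr)\overline{\zeta'}\le2/m,
 \qquad\text{and so}\qquad w(S)\ge WT\bigl(1-2/m-F(z)\bigr).
\]
The accuracy guarantee now implies
\begin{equation}\label{eq:bisection}
 F(z)\ge\mu-\gamma(1-\mu)-2/m-B/(WT).
\end{equation}

For maximum cut, the extra weight adds $W|\alpha_v|$ to~\eqref{eq:edge}. A signed edge then contributes at most $W(2-s\alpha_v\zeta_u)$, with equality when $\alpha'_v=0$. Thus $w(S)\le WT(2+F(z))$, while the planted labeling with $\alpha_vA_v=-|A_v|$ gives $\OPT\ge WT(2+\mu)$. Consequently,
\begin{equation}\label{eq:maxcut}
 F(z)\ge\mu-3\gamma-B/(WT).
\end{equation}

Both $B/(WT)$ and $2/m$ are at most $0.01/\sqrt d$, the latter because $d\le n\le3Dm$ and $n$ is large. If $d>1$, the same is true of $3\gamma$. If $d=1$, then $\mu=1$, so the term involving $\gamma$ vanishes in~\eqref{eq:bisection} and is at most $0.15$ in~\eqref{eq:maxcut}. In all cases $\sqrt d\,F(z)\ge0.75$. Lemma~\ref{lem:values} gives $\rho(z)^2\ge0.74^2-1/2>1/25$, that is, $|\ip x\zeta|\ge2m/5$.

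The vector $\zeta$ is a function of the transcript. For fixed $\zeta$ and uniform $x'$, Hoeffding's inequality gives $\Pr[|\ip{x'}\zeta|\ge2m/5]\le2e^{-m/25}$. By~\eqref{eq:fano}, $I(x;\Pi_r)\ge m/50-\frac32\log2\ge m/100$.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:proof}

We establish a statement that contains all three lower bounds. Put $N\coloneqq\min\{n,\eps/\delta\}$ and $\bar\gamma\coloneqq\min\{\gamma,1\}$, reading division by zero as $+\infty$.

\begin{theorem}[General lower bound]\label{thm:general}
There is an absolute constant $c_0>0$ with the following property. Let $n$ be sufficiently large, $0<\eps\le1$, $\delta\ge0$, $1\le r\le c_0\log N$ and $2\le k\le N^{1/r}$. Every $(\eps,\delta)$-private $r$-round protocol for minimum bisection with $\gamma\ge0$, for cut release with $0\le\gamma\le1/4$, or for maximum cut with $0\le\gamma\le1/20$ has
\begin{equation}\label{eq:general}
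 B=\Omega\Bigl(\frac n\eps\,\min\Bigl\{\sqrt{kN^{1/r}},\ \frac k{\bar\gamma}\Bigr\}\,
 \log\bigl(2+N(\bar\gamma^2/k)^r\bigr)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Suppose $\widehat w$ solves cut release with errors $(\gamma,B)$ and $\gamma\le1/4$. A minimum bisection $S$ of $\widehat w$ satisfies $(1-\gamma)w(S)\le(1+\gamma)\OPT+2B$, so it has errors $(3\gamma,3B)$. Replacing $\gamma$ by $3\gamma$ decreases the expression in~\eqref{eq:general} by at most a factor of three. It therefore suffices to treat the two optimization problems.

We may use only $k'$ curators, for any $2\le k'\le k$, by giving the others empty graphs and letting the first curator post their messages. Run the construction with $k'$ curators and with $d$ as in Lemma~\ref{lem:decode}. Define $X\coloneqq N/(k'Dd)^r$, and suppose that
\begin{equation}\label{eq:condition}
 10^3D\,e^{8\eps W}\le X.
\end{equation}
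Since $N\le3Dm$ and $\delta/\eps\le1/N$, we have $R=2K(1+m\delta/\eps)\le8DKm/N$. Proposition~\ref{prop:info} gives $I(x;\Pi_r)\le8DKm/X<m/100$. By Lemma~\ref{lem:decode},
\begin{equation}\label{eq:raw}
 B>\frac{WT}{100\sqrt d}\ge\frac{k'nW\sqrt d}{300}.
\end{equation}

We now choose the parameters. Put $X_0=(10^3De^8)^2$, $C=DX_0$ and $d^*=\min\{\bar\gamma^{-2},N^{1/r}/k\}\ge1$. Let $k'=\max\{2,\lfloor k/C\rfloor\}$, and let $d$ be the largest odd integer at most $\max\{1,d^*/C\}$. Then $d\le n$, and $d>1$ implies $\gamma\sqrt d\le C^{-1/2}\le1/300$. Moreover,
\[
 k'\sqrt d=\Omega(k\sqrt{d^*})=\Omega\bigl(\min\{\sqrt{kN^{1/r}},\,k/\bar\gamma\}\bigr).
\]
If $k'=2$ and $d=1$, then $X=N/(2D)^r\ge\sqrt N\ge X_0$ for sufficiently small $c_0$, because $1\le r\le c_0\log N$. Otherwise $k'd\le kd^*/C$, and
\[
 X\ge X_0N/(kd^*)^r=X_0\max\{1,N(\bar\gamma^2/k)^r\}.
\]
In both cases $X\ge X_0$ and $\log X\ge\frac12\log(2+N(\bar\gamma^2/k)^r)$.

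Finally, take $W=\lceil(\log X)/(16\eps)\rceil$. Then $e^{8\eps W}\le e^8\sqrt X$, so $X\ge X_0$ implies~\eqref{eq:condition}. With these choices,~\eqref{eq:raw} becomes~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:release}--\ref{thm:one}]
Here $N=n$. If $(k/\bar\gamma^2)^r\le n^{1-\kappa}$, then $k\le n^{1/r}$, the minimum in~\eqref{eq:general} is $k/\bar\gamma$, and the logarithm is at least $\kappa\log n$. This proves~\eqref{eq:main} for all three problems. For bisection with an arbitrary ratio, we may increase $\gamma$ to at least one and apply the same argument with $\bar\gamma=1$. Under the hypotheses of Theorem~\ref{thm:one}, the minimum is $\sqrt{kn}$ and the logarithm is at least $\log2$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Both matching protocols apply a known mechanism to each part. A change in $w_i$ affects only the message of curator $i$, so the transcript inherits the privacy of that mechanism.

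\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:release} and~\ref{thm:single}]
We use~\cite[Theorem~1.1]{LM26}. For fixed $c\ge1$, it assumes $n^{-c}\le\gamma\le1/4$, $n^{-c}\le\eps\le1$ and $n^{-c}\le\delta,\beta<1/10$. It gives one curator an $(\eps,\delta)$-private algorithm for cut release with failure probability $\beta$ and additive error $O_c(n\log n/(\eps\gamma))$, running in polynomial time on rational inputs.

Our hypotheses give $k\le n$, $\gamma\ge n^{-1/2}$ and $\eps\ge\delta\ge n^{-O(1)}$. Every curator can therefore run this algorithm with $\beta=1/(20k)$. With probability at least $19/20$, the sum of the outputs has relative error $\gamma$ and additive error $O(kn\log n/(\eps\gamma))$. For the optimization problems, merge with relative error $\min\{\gamma/3,1/4\}$ and return an optimal solution for the merged graph.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
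Each curator adds independent Laplace noise of scale $1/\eps$ to every pair and posts the result. In the summed messages, the error of a cut is a sum of at most $kn^2/4$ noise variables $\xi$, each with $\E e^{\lambda\eps\xi}\le e^{2\lambda^2}$ for $|\lambda|\le1/2$. Taking $\lambda=\pm(kn)^{-1/2}$ shows that this error exceeds $3\sqrt k\,n^{3/2}/\eps$ in absolute value with probability at most $2e^{-5n/2}$. By a union bound, with probability $1-o(1)$ the graph $w$ is this close to the noisy sum on every cut. Output any nonnegative graph with that property. It solves cut release with $\gamma=0$ and $B=6\sqrt k\,n^{3/2}/\eps$, and its optimal cuts solve the other two problems with additive error $2B$.
\end{proof}

For one round, $2\le k\le n$ and inverse-polynomial $\delta\le\eps/n$, only the window $n^{1-o(1)}\le k/\gamma^2=o(n)$ is left between our tight bounds. There,~\eqref{eq:general} and merging differ by a factor $O(\log n)$.

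\paragraph{AI Disclosure.}
An AI model produced this manuscript, including its proofs. They have not been formally verified.

\end{document}
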